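# A Short Proof that FARMER Avoids Equivalent Queries under a Redundancy Restricted Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

FARMER discovers frequent first order queries without testing for θ-subsumption. Nijssen and Kok showed that under a redundancy restricted bias it never generates two queries that subsume each other. Their proof passes through reduced clauses, a unification argument and a canonical order of atoms. We give a direct proof that needs none of these. It rests on one observation: a walk through the trie never meets the same predicate with the same inputs twice. For the same biases we also prove that FARMER and WARMR find the same frequent queries, up to the order of atoms and the names of variables. Substitutions are understood to fix the key variables. We show that this convention is needed in general, and that it can be dropped when there is one key variable and every mode has an input variable.

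## 1 Introduction

Frequent query discovery extends the search for frequent item sets [Agrawal *et al.*, 1996] to data stored in several tables. One difficulty is that different queries can have the same meaning. WARMR [Dehaspe and De Raedt, 1997] removes such duplicates by θ-subsumption tests, which are NP-complete in general [Kietz and Lübbe, 1994].

Nijssen and Kok [2001] proposed FARMER, which omits the tests. Their main theorem, Corollary 4.1 of their paper, justifies the omission for *redundancy restricted* biases. These have no function symbols, no repetition of an atom with renamed outputs, and one input/output pattern per predicate. For such a bias, no two generated queries subsume each other. The proof has three parts. Equivalence of reduced clauses [Plotkin, 1969] is shown to be equality under substitution. Generated queries are shown to be reduced, by a case analysis of unifiers. Finally, the order in which FARMER lists atoms is identified with a canonical traversal of a dependency graph.

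We replace these parts by two facts, each proved in a few lines:

- a walk through the trie meets a predicate with given inputs at most once;
- a substitution that maps a prefix of a generated query into that query, and fixes the key variables, fixes the prefix.

The theorem follows by looking at the point where two paths of the trie separate. The original statements on reducedness and on equality under substitution become consequences.

The ingredients have precedents. Comparing two paths where they separate is the usual argument for set enumeration trees [Rymon, 1992]. A list of pending extensions, in which each element is inserted only when it first becomes available, also underlies the subgraph enumeration of Wernicke [2006]. Nijssen and Kok themselves remark on the last-in-first-out behaviour of their tree. Matching atoms one at a time, each match being forced by the earlier ones, is the idea of determinate subsumption [Kietz and Lübbe, 1994]. Our contribution is to combine these ideas into a direct proof, and no result of these papers is assumed. Later work on FARMER [Nijssen and Kok, 2003; Nijssen, 2006] turned to Object Identity, a different way of comparing queries. We have not consulted those two texts in full; the original proof is the only earlier one known to us.

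Section 2 recalls the argument for item sets, and Section 3 introduces queries and WARMR. Section 4 describes FARMER, proves the main theorem (Corollary 4.1) and then compares the two algorithms. Section 5 examines the convention on key variables, and Section 6 concludes.

## 2 Breadth-first APRIORI

FARMER derives from the algorithm of Pijls and Bioch [1999], which stores item sets as paths in a trie. A frequent node receives copies of its frequent right brothers as children. It is easy to see why no item set occurs twice. If two paths separate, the item taken by the left path is never offered to the right path. If one path extends the other, it takes an item that the shorter path lacks.

For queries, two things have to be added to this argument. New atoms become available as new variables are introduced, and a substitution might map the missing atom to some other atom. Theorems 4.1 and 4.2 deal with these two points.

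## 3 WARMR

A *mode declaration*, such as $b(+,a,-)$, says how an atom may be appended to a query. A $+$ position receives a variable that is already available, a $-$ position receives a new variable, and any other position receives the stated constant. The $-$ positions are *outputs* and the others are *inputs*. Modes may be typed, and the number of uses of a mode in a query may be bounded. The *key variables* are available from the start. A *query* is a sequence of atoms built in this way from a set of modes, the *bias*. In inclusions we treat queries as sets.

The *support* of a query is the number of bindings of the key variables for which it succeeds in the database. A query is *frequent* if its support exceeds a given threshold. The key variables are the free variables of a query, so substitutions and renamings leave them fixed (see Section 5).

A query $C$ *θ-subsumes* $D$, written $C \succeq D$, if $C\theta \subseteq D$ for some substitution $\theta$. Composing $\theta$ with an assignment that satisfies $D$ gives one that satisfies $C$, so

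$$C \succeq D \;\Rightarrow\; support(C) \geq support(D). \qquad (1)$$

Queries that subsume each other are *equivalent*, written $C \sim D$.

WARMR starts from the empty query and proceeds level by level. It appends one atom, in every way the bias allows, to each frequent query of the last level. It keeps the result as a candidate unless

- (a) a query already found to be infrequent subsumes it, or
- (b) it is equivalent to a frequent query or a candidate already kept.

## 4 FARMER

### 4.1 Candidate generation

The following class of biases is that of Nijssen and Kok [2001]. We assume such a bias throughout this section.

**Definition 4.1** *A bias is redundancy restricted if:*

1. *it has no function symbols;*
2. *it does not allow a query to contain two atoms that differ only in the names of their output variables;*
3. *two modes of one predicate differ only at positions where both have a constant.*

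By rule 3, the predicate of an atom determines which positions are outputs. This permits the following definition.

**Definition 4.2** *The call of an atom is the atom with its outputs left blank.*

For instance, under the mode $b(+,a,-)$ the atoms $b(X,a,Y)$ and $b(X,a,Z)$ both have the call $b(X,a,\_)$. Rule 3 also ensures that different modes give different calls.

FARMER builds a trie level by level. Each node other than the root carries an atom, and represents the query read along the path from the root. A node is frequent if its query is. The children of the root are the atoms that can be appended to the empty query, one for each call. A frequent node $A$ receives as children:

1. its *dependent atoms*: the atoms that can be appended after $A$ and have an output variable of $A$ among their inputs, one for each call;
2. a copy of each frequent right brother of $A$, with the same call and new output variables.

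A third mechanism, which duplicates $A$ itself, is switched off by rule 2. Children that would exceed the bound on a mode are left out. FARMER discards infrequent nodes after counting them. We keep them as leaves, so that our trie contains every candidate ever generated.

### 4.2 Absence of equivalent queries

A *walk* starts at the leftmost child of the root. Each step goes either *right*, to the next brother, or *down*, to the leftmost child. Every node other than the root is the end of a walk, and this walk visits all atoms of the node's query.

**Theorem 4.1** *Under a redundancy restricted bias, the nodes visited by a walk have different calls.*

**Proof** During the walk, keep a list of the calls of the current node and its right brothers. Every step deletes the call of the node being left. A step down from $A$ may delete further calls, and it inserts only the calls of the dependent atoms of $A$.

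A call can therefore enter the list only once. If all its variables are key variables, it can enter only at the start. Otherwise it can enter only at the step down from the atom that introduced the newest of its variables. Hence a call that has been visited and deleted is never visited again. □

**Theorem 4.2** *Under a redundancy restricted bias, let $D$ be a query in the trie and $P$ a prefix of $D$. If $P\theta \subseteq D$, then $\theta$ fixes every atom of $P$.*

**Proof** Let $A$ be an atom of $P$, and assume inductively that $\theta$ fixes the atoms before it. The input variables of $A$ are key variables or occur in those atoms, so $\theta$ fixes them. Thus $A\theta$ is an atom of $D$ with the same call as $A$. By Theorem 4.1, the only such atom is $A$. □

**Corollary 4.1 (Nijssen and Kok)** *Under a redundancy restricted bias, FARMER never generates two queries that θ-subsume each other.*

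**Proof** Take the queries of two different nodes, and let $P$ be the common part of their paths. Name them $C$ and $D$ so that $C$ continues after $P$ with a node $A$, while $D$ either ends at $P$ or continues with a right brother of $A$.

Suppose that $C\theta \subseteq D$. By Theorem 4.2, $\theta$ fixes $P$, and hence the inputs of $A$. So $D$ contains an atom with the call of $A$. But a single walk visits $A$ and, at other nodes, all atoms of $D$: the walk to $A$ if $D = P$, and the walk to the end of $D$ otherwise. This contradicts Theorem 4.1. □

This completes the proof of the main theorem. The two intermediate results on FARMER in the original paper, its Theorems 4.2 and 4.3, follow at once:

- Every generated query $D$ is *reduced*, that is, equivalent to no proper subset of itself. Indeed, if $D\theta \subseteq C \subseteq D$, then our Theorem 4.2 with $P = D$ gives $D\theta = D$, so $C = D$.
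- No two generated queries satisfy $C\theta_1 = D$ and $D\theta_2 = C$, since they would be equivalent.

As an illustration, take the key variable $X$ and the modes $b(+,a,-)$, $b(+,j,-)$, $t(+,c)$, $t(+,e)$. Let the types be such that $b$ applies to $X$ and $t$ to outputs of $b$, and let all queries be frequent. The walk to the query $b(X,a,Y),\,t(Y,e),\,b(X,j,Z)$ is:

| step | current node | list of calls |
|---|---|---|
| start | $b(X,a,Y)$ | $b(X,a,\_),\; b(X,j,\_)$ |
| down | $t(Y,c)$ | $t(Y,c),\; t(Y,e),\; b(X,j,\_)$ |
| right | $t(Y,e)$ | $t(Y,e),\; b(X,j,\_)$ |
| down | $b(X,j,Z)$ | $b(X,j,\_)$ |

The call $t(Y,c)$ entered the list when $Y$ was introduced. It was passed over and cannot return, so no query that begins with $b(X,a,Y),\,t(Y,c)$ subsumes this one.

### 4.3 Comparison with WARMR

Nijssen and Kok describe their result as an equivalence between FARMER and WARMR. For this one also needs to know that FARMER misses nothing, which we now prove. Two queries are *variants* if they differ only in the order of their atoms and the names of their non-key variables.

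**Theorem 4.3** *Under a redundancy restricted bias, every frequent query $Q$ allowed by the bias has a variant in the trie.*

**Proof** We descend from the root, renaming the variables of $Q$ as we go, and maintain two properties of the current query $P$:

1. $P \subseteq Q$;
2. every atom of $Q \setminus P$ whose input variables are available in $P$ has its call among the children of $P$.

Both hold at the root. Note that subsets of $Q$ respect the bounds on modes, and are frequent by (1).

Suppose that $Q \setminus P$ is not empty. Its first atom, in the order of $Q$, has its input variables available in $P$. So some child of $P$ has the call of an atom of $Q \setminus P$. Let $A$ be the leftmost such child. The output variables of the corresponding atom of $Q$ do not occur in $P$, so a renaming that fixes $P$ turns this atom into $A$. Now $(P,A) \subseteq Q$, and therefore $A$ is frequent and is expanded.

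Let $B$ be an atom of $Q$ outside $(P,A)$ whose input variables are available in $(P,A)$. If $B$ uses an output of $A$, it has the call of a dependent atom of $A$. Otherwise, by property 2, it has the call of a child of $P$. This child is not $A$, by rule 2, so it lies to the right of $A$. It is frequent because $(P,B) \subseteq Q$, and so it is copied below $A$.

Both properties thus hold for $(P,A)$. After $|Q|$ steps we reach a variant of $Q$. □

**Corollary 4.2** *Given the same database, threshold and redundancy restricted bias, FARMER and WARMR each find exactly one variant of every frequent query allowed by the bias.*

**Proof** For FARMER this is Theorem 4.3 together with Corollary 4.1. These results also show that two equivalent frequent queries are variants of the same node, and hence of each other.

WARMR finds at most one variant of a query because of test (b). We show by induction on length that it finds at least one, starting from the empty query. Let $Q$ be frequent and not empty. Then $Q$ without its last atom is frequent, so WARMR finds a variant of it and extends this to a variant of $Q$. By (1), test (a) does not reject the extension. Test (b) rejects it only if an equivalent query has been kept. That query is frequent, and is therefore a variant of $Q$. □

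## 5 The key variables

The original paper calls the key variables free, but its definition of θ-subsumption does not repeat that they must stay fixed. Without this convention both (1) and the main theorem fail in general. With key variables $X_1, X_2$ and the mode $p(+)$, FARMER generates $p(X_1)$ and $p(X_2)$. These may have different supports, yet exchanging the variables maps each to the other. With one key variable $X$ and the modes $p(+)$ and $r(-)$, the substitution $X \mapsto Y$ would make $p(X), r(Y), p(Y)$ equivalent to $r(Y), p(Y)$.

The examples of Nijssen and Kok have one key variable and a $+$ position in every mode. In that situation the convention has no effect on equivalence.

**Theorem 5.1** *Let the bias be redundancy restricted, with a single key variable $X$ and a $+$ position in every mode. If non-empty queries satisfy $C\theta \subseteq D$ and $D\sigma \subseteq C$ for arbitrary substitutions $\theta$ and $\sigma$, then both substitutions fix $X$.*

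**Proof** In each query, draw an arrow from every input variable of an atom to every output variable of that atom. Arrows lead to newer variables, so there are no cycles. Every variable except $X$ has an incoming arrow, so every longest path starts at $X$.

By rule 3, $\theta$ and $\sigma$ map variables to variables and arrows to arrows. The longest paths of $C$ and $D$ therefore have equal length, and each substitution maps a longest path to a longest path. Hence both fix $X$. □

For these biases Corollary 4.1 thus holds even if substitutions are allowed to act on the key variable.

## 6 Conclusions and further work

Under a redundancy restricted bias, the absence of equivalent queries in FARMER has the same explanation as the absence of duplicate item sets in breadth-first APRIORI, with calls in the role of items. The proof never uses the order in which children are arranged. All results therefore remain true if each node sorts its children in any way before they are expanded, for instance by support. Corollary 4.1 also remains true under any additional pruning.

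The argument does not extend to biases that allow a call to be repeated. There FARMER can generate both $b(X,a,Y)$ and $b(X,a,Y), b(X,a,Z)$, which are equivalent. A similarly short analysis for such biases would have to start from a different generation rule.
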